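# Entropy, smoothness and superlinear convergence rates for data-driven approximations of Koopman operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether extended dynamic mode decomposition (EDMD), applied to $m$ samples from one chaotic trajectory, can beat the Monte Carlo rate $m^{-1/2}$. For every ergodic continuous-time system that is stochastic or has positive entropy, we prove that it cannot, for almost every sampling period and all sufficiently rich dictionaries. No mixing, hyperbolicity or finite dimension is required. The same obstruction holds for generic dictionaries and every hyperbolic SRB measure of a $C^{1+\beta}$ diffeomorphism. In contrast, for each $\gamma>0$ we construct a mixing $C^1$ expanding circle map for which Lebesgue-almost every orbit has discrepancy $O(m^{-1+\gamma})$. For this map, the EDMD error is $O(m^{-1+\gamma})$ for all dictionaries of bounded variation at once.

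## 1 Introduction

EDMD (Williams et al., 2015) estimates the compression of the Koopman operator to the span of finitely many observables. The data usually come from a single trajectory, so the cost of the method depends on how fast its error decays with the trajectory length $m$.

Upper bounds for this sampling scheme were given by Mezić (2022) and Nüske et al. (2023); see Kachaiev et al. (2026) for recent work on Markov processes. Philipp et al. (2024) showed that deterministic systems can do better than Monte Carlo. If certain spectral measures are thin near $1$, an error larger than $\varepsilon$ has probability $O(m^{-\alpha}\varepsilon^{-2})$ with $\alpha\in(1,2)$, which they call *superlinear* convergence. They verified their condition for irrational rotations and observed superlinear decay numerically for the chaotic Kuramoto–Sivashinsky equation. This leaves open whether superlinear convergence is compatible with chaos.

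For smooth uniformly hyperbolic systems, the classical central limit theorem gives the Monte Carlo rate; see the discussion in Wormell (2023). For general chaotic systems no such theorem is available. Bou-Sakr-El-Tayar et al. (2025) accelerate EDMD for regular motion by tapering the data, and note that no general rate is known in the chaotic case. Fassler et al. (2026) obtain faster rates in a different setting, with prescribed sampling measures and growing dictionaries. The slow convergence theorem of Krengel (1978) uses specially constructed observables. The entropy bounds of Hauser and Hölz (2025) concern the size of the dictionary rather than the amount of data.

We prove three results.

1. In continuous time, randomness or positive entropy rules out superlinear convergence for almost every sampling period, with or without tapering.
2. In discrete time, the same holds for all hyperbolic SRB measures, without any assumption on decay of correlations.
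3. Chaos alone does not rule it out. For every $\alpha<2$ there is a $C^1$ expanding map for which every dictionary of bounded variation has rate $\alpha$.

The first result extends the almost-every-frequency limit theorems of Peligrad and Wu (2010) and Cohen and Conze (2013) to a statement at frequency zero. For the third, recall that typical orbits of the doubling map have discrepancy of order $\sqrt{\log\log m/m}$ (W. Philipp, 1975), while Levin (1999) constructed exceptional orbits of low discrepancy. We show that a $C^1$-small perturbation makes low discrepancy typical. Our feedback rule adapts the Haar strategy of Dwivedi et al. (2019), which thins independent points. Here the points must form an orbit and their law must be stationary. Other anomalies of $C^1$ expanding maps go back to Quas (1996).

**Notation.** We write $\mathbf 1$ for the constant function, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c$ may change from line to line and do not depend on $m$.

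## 2 EDMD with ergodic sampling

Let $(X_n)$ be a stationary ergodic Markov process in a Polish space, with invariant law $\pi$ and time shift $\theta$. Deterministic systems $X_{n+1}=T(X_n)$ are included.

**The estimator.** The Koopman operator is $(K\psi)(x)=\mathbb E[\psi(X_1)\mid X_0=x]$. A *dictionary* is a vector $\Psi=[\psi_1,\dots,\psi_N]^\top$ of real functions that are linearly independent in $L^2(\pi)$. The compression $P_{\mathbb V}K|_{\mathbb V}$ to their span $\mathbb V$ has the matrix $K_{\mathbb V}=C^{-1}C_+$, where
$$C=\mathbb E[\Psi(X_0)\Psi(X_0)^\top],\qquad C_+=\mathbb E[\Psi(X_0)\Psi(X_1)^\top].$$
A *weight* is a Lipschitz function $w:[0,1]\to[0,\infty)$ with integral one. With $w_k=w(k/m)$, put
$$\widehat C=\frac1m\sum_{k=0}^{m-1}w_k\Psi(X_k)\Psi(X_k)^\top,\qquad \widehat C_+=\frac1m\sum_{k=0}^{m-1}w_k\Psi(X_k)\Psi(X_{k+1})^\top .$$
The estimator is $\widehat K_m=\widehat C^\dagger\widehat C_+$, and its error is $e_m=\|\widehat K_m-K_{\mathbb V}\|_F$. Ordinary EDMD is the case $w\equiv1$. We write
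$$S_mf=\sum_{k=0}^{m-1}f\circ\theta^k,\qquad S^w_mf=\sum_{k=0}^{m-1}w_k\,f\circ\theta^k .$$
The error is governed by the ergodic sums of the centered matrix
$$G=\Psi(X_0)\big[\Psi(X_1)^\top-\Psi(X_0)^\top K_{\mathbb V}\big].$$

**Rates.** EDMD has *rate $\alpha$* if $\mathbb P(e_m>\varepsilon)\le c\,m^{-\alpha}\varepsilon^{-2}$ for all $\varepsilon\in(0,1)$. We call it *at best linear* if
$$\lim_{t\to0}\ \limsup_{m\to\infty}\ \mathbb P\big(e_m\le t/\sqrt m\big)=0 .$$
This excludes every rate $\alpha>1$, even along a subsequence.

**Continuous time.** Let $(Y_t)_{t\in\mathbb R}$ be a stationary ergodic Markov process with càdlàg paths, realized on its path space with shift flow $\theta_t$. Put $U_tf=f\circ\theta_t$. The data are $X_n=Y_{nh}$ for a sampling period $h>0$. The map $\theta=\theta_h$ is ergodic for all but countably many $h$.

We call $Y$ *deterministic* if $Y_t$ is almost surely a function of $Y_0$ for each $t>0$, and *stochastic* otherwise. A real function $f\in L^2(\mathbb P)$ is *regular* if $\|U_tf-f\|\le c|t|^b$ for some $b>0$. We identify an observable $\psi$ with $\psi(Y_0)$.

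## 3 When is superlinear convergence possible?

Table 1 summarizes the results.

| System | Dictionaries | Convergence |
|---|---|---|
| Continuous time, stochastic or of positive entropy, a.e. $h$ | Large sections of any complete regular system containing $\mathbf 1$ | At best linear (Theorem 4.2) |
| $C^{1+\beta}$ diffeomorphism, hyperbolic SRB measure | Open and dense set of Hölder dictionaries containing $\mathbf 1$ | At best linear (Theorem 4.3) |
| Certain $C^1$ expanding maps | All of bounded variation | Any prescribed $\alpha<2$ (Theorem 4.4) |

*Table 1. Superlinear convergence in chaotic systems.*

**Continuous time.** Superlinear convergence requires little spectral mass near frequency zero. Sampling folds the frequencies $n/h$ onto zero, and positive entropy places spectral density at almost every frequency.

**Hyperbolic measures.** A typical orbit contains order $m$ segments that can be exchanged for other segments. The exchanges are sufficiently independent to produce fluctuations of size $\sqrt m$.

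**$C^1$ maps.** A merely continuous derivative allows weak dependence over very long times. We use it to cancel the fluctuations of all pattern counts simultaneously.

## 4 Convergence rates for EDMD in chaotic systems

**Continuous time. A universal lower bound.** We assume

**(H)** $Y$ is stochastic, or it is deterministic and has positive Kolmogorov–Sinai entropy.

In the first case, let $\mathcal F_t=\sigma(Y_s:s\le t)$. In the second, we use the theorem of Blanchard (1976) and Gurevich (1977): an ergodic measurable flow has an increasing family $\mathcal F_t=\theta_t^{-1}\mathcal F_0$ that generates the full $\sigma$-algebra and whose intersection is the Pinsker $\sigma$-algebra.

In both cases, put $\mathcal F_{-\infty}=\bigcap_t\mathcal F_t$. Then $\mathcal H=L^2(\mathbb P)\ominus L^2(\mathcal F_{-\infty})$ is nonzero. The projection $f^\circ=f-\mathbb E[f\mid\mathcal F_{-\infty}]$ onto $\mathcal H$ has a spectral density $s_f$ (see Appendix A.1):
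$$\langle U_tf^\circ,f^\circ\rangle=\int e^{2\pi it\xi}s_f(\xi)\,d\xi .$$

**Theorem 4.1 (Variance representation).** *Let $f$ be regular. For almost every $h>0$ and all $u\in[0,1]$, the function $g=f^\circ-U_{uh}f^\circ$ satisfies*
$$\lim_{m\to\infty}\frac1m\|S_mg\|^2=v^2:=\frac8h\sum_{n\ge1}\sin^2(\pi un)\,s_f(n/h)<\infty .$$
*If $v>0$, then for every weight the conditional distribution function of $S_m^wg/\sqrt m$ given $\mathcal F_{-\infty}$ converges uniformly, in probability, to that of $\mathcal N(0,v^2\int w^2)$.*

The sums $S_mf$ themselves need not satisfy any limit theorem. Nevertheless, Theorem 4.1 prevents them from concentrating, which gives our first main result.

**Theorem 4.2.** *Assume (H). Let $\psi_1=\mathbf 1,\psi_2,\dots$ be regular and linearly independent, with dense span in $L^2(\pi)$. For almost every $h>0$ there is $N_0$ such that EDMD with $\psi_1,\dots,\psi_N$ is at best linear for all $N\ge N_0$ and all weights.*

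*More precisely, let $\psi$ be regular. For almost every $h$ with $s_\psi(1/h)>0$, every dictionary with $\mathbf 1,\psi\in\mathbb V$ and every weight, there is $c$ such that*
$$\limsup_{m\to\infty}\mathbb P\big(e_m\le t/\sqrt m\big)\le c\,t^{1/3},\qquad t>0. \tag{1}$$
*In the stochastic case, $s_\psi>0$ almost everywhere as soon as $\psi(Y_t)$ is not a function of $Y_0$ for some $t>0$.*

**Discrete time. Hyperbolic SRB measures.** Let $T$ be a $C^{1+\beta}$ diffeomorphism of a closed manifold $M$. Let $\pi$ be an ergodic SRB measure that is hyperbolic, meaning that its Lyapunov exponents are nonzero and of both signs. We regard $G$ as a function of $x=X_0$.

**Theorem 4.3.** *There is an infinite set $\mathcal P$ of periodic orbits, depending only on $(T,\pi)$, with the following property. If a Hölder dictionary satisfies $\sum_{x\in O}G(x)\ne0$ for some $O\in\mathcal P$, then for every weight there is $c$ such that*
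$$\limsup_{m\to\infty}\mathbb P\big(e_m\le t/\sqrt m\big)\le c\,t,\qquad t>0 .$$
*The condition holds whenever $\mathbf 1\in\mathbb V$ and some $\psi\in\mathbb V$ has different means over two orbits in $\mathcal P$.*

Thus superlinear convergence forces $K_{\mathbb V}$ to solve the EDMD least-squares problem exactly on every orbit in $\mathcal P$. The last condition in the theorem holds for all $\psi$ outside a closed hyperplane.

**Discrete time. Chaos with superlinear convergence.** For a circle map $T$ with invariant measure $\pi$, the *discrepancy* of an orbit is
$$\Delta_m(x)=\sup_{I\text{ arc}}\Big|\frac1m\#\{0\le k<m:T^kx\in I\}-\pi(I)\Big| .$$

**Theorem 4.4.** *For every $\gamma\in(0,1/2)$ there is a $C^1$ circle map $T$ with $\|T'-2\|_\infty\le\gamma$ and the following properties.*

*(a) $T$ preserves a probability measure $\pi$ equivalent to Lebesgue measure, and its natural extension is a Bernoulli shift.*

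*(b) $\pi\{\Delta_m>m^{-1+\gamma}\}\le m^{-3}$ for all large $m$.*

*(c) Ordinary EDMD has rate $2-2\gamma$ for every dictionary of bounded variation. For Lebesgue-almost every initial point, $e_m=O(m^{-1+\gamma})$ for all such dictionaries.*

Since $\Delta_m\ge1/m$ always, (b) is optimal up to the factor $m^\gamma$. The map cannot be $C^{1+\beta}$: such maps satisfy (F2) in Appendix A.2, so the proof of Theorem 4.3 applies to them.

## 5 Examples

**Nonlinear PDEs.** Consider a semiflow in a separable Hilbert space. Let $\pi$ be an ergodic measure of positive entropy, carried by a compact invariant set on which trajectories are uniformly Hölder in time. Polynomials in the coordinates are then regular, and they are dense by the Stone–Weierstrass theorem. Hence Theorem 4.2 applies.

If the Kuramoto–Sivashinsky attractor studied by Philipp et al. (2024) is of this kind, asymptotic superlinear convergence for all polynomial dictionaries can occur only for a null set of sampling periods. This does not contradict a finite experiment, since $s_\psi(1/h)$ may be very small for small $h$.

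**One Gaussian suffices.** Let $Y$ take values in $\mathbb R^d$, satisfy (H), and obey $\mathbb E\min(|Y_t-Y_0|^2,1)\le c|t|^b$ for some $b>0$. Put $\psi_z(x)=e^{-|x-z|^2}$. By Lemma A.1(c), for almost every center $z$ and almost every $h$, EDMD is at best linear for every dictionary containing $\mathbf 1$ and $\psi_z$.

**A stochastic system with superlinear convergence.** Run the map of Theorem 4.4 backwards. This gives a stationary Markov chain that chooses between the two preimages of its state, each with probability close to $1/2$. Its trajectories are reversed orbits of $T$, so the proof of (c) gives rate $2-2\gamma$ for all dictionaries of bounded variation.

## 6 Conclusion

Determinism is neither sufficient nor necessary for superlinear convergence of EDMD. In continuous time, positive entropy excludes it for almost every sampling period. In discrete time, smooth hyperbolicity excludes it, while $C^1$ expanding maps can attain every exponent below two.

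Our lower bounds concern EDMD with a fixed dictionary and a fixed weight, not arbitrary estimators. We do not describe the exceptional sampling periods, and we do not treat diffeomorphisms with zero Lyapunov exponents.

## A Proofs of the main results

### A.1 Proofs of Theorems 4.1 and 4.2

The closed subspaces $\mathcal H\cap L^2(\mathcal F_t)$ are the images of $\mathcal H\cap L^2(\mathcal F_0)$ under $U_t$. They increase, have trivial intersection, and have dense union in $\mathcal H$. The representation theorem of Lax and Phillips (1967, Chapter II) therefore gives, after complexification, a unitary map $f\mapsto\hat f$ from $\mathcal H$ onto $L^2(\mathbb R;\mathcal E)$ for some Hilbert space $\mathcal E\neq\{0\}$. It turns $U_t$ into multiplication by $e^{2\pi it\xi}$, and $\mathcal H\cap L^2(\mathcal F_0)$ into the Hardy space of a half-plane. In particular, $s_f(\xi)=\|\widehat{f^\circ}(\xi)\|_{\mathcal E}^2$.

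**Lemma A.1.** *Assume (H).*

*(a) If $Y$ is stochastic and $\psi(Y_t)$ is not a function of $Y_0$ for some $t>0$, then $s_\psi>0$ a.e.*

*(b) If a sequence $(\psi_j)$ has dense span in $L^2(\pi)$, then for a.e. $\xi$ some $s_{\psi_j}(\xi)$ is positive.*

*(c) If the state space is $\mathbb R^d$, then for a.e. $z$ the Gaussian $\psi_z$ has $s_{\psi_z}>0$ a.e.*

*Proof.* (a) By the Markov property, $\psi^\circ\ne0$. It lies in $\mathcal H\cap L^2(\mathcal F_0)$, and a nonzero Hardy function vanishes only on a null set.

(b) In the stochastic case, (a) applies to some $\psi_j$. In the deterministic case, $\sigma(Y_t)$ increases to the full $\sigma$-algebra as $t\to-\infty$. So the functions $U_t\psi_j^\circ$ have dense span in $\mathcal H$, and their transforms cannot all vanish on a set of positive measure.

(c) The map $z\mapsto\psi_z\in L^2(\pi)$ is entire. Hence $\psi_z=\sum_\alpha z^\alpha f_\alpha$ with $\sum R^{|\alpha|}\|f_\alpha\|<\infty$ for all $R$. The $f_\alpha$ have dense span, because Gaussian convolution is injective on finite signed measures. By (b), for a.e. $\xi$ the series $\sum z^\alpha\widehat{f_\alpha^\circ}(\xi)$ is a nonzero entire function of $z$. Its real zeros form a null set, and Fubini's theorem concludes. ∎

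*Proof of Theorem 4.2.* By Lemma A.1, it suffices to prove (1). We may assume $\int\psi\,d\pi=0$. Take $h$ such that $\theta_h$ is ergodic, Theorem 4.1 holds for $\psi$, and $\varsigma^2:=s_\psi(1/h)/h>0$.

Fix an integer $q\ge1$. The events
$$E_i=\big\{|S_m^wU_{ih/(2q)}\psi|\le t\sqrt m\big\},\qquad 1\le i\le q,$$
have a common probability $p_m$. For $i\ne j$, put $u=|i-j|/(2q)\in[1/(2q),1/2)$. By stationarity,
$$\mathbb P(E_i\cap E_j)\le\mathbb P\big(|S_m^w(\psi-U_{uh}\psi)|\le2t\sqrt m\big).$$
The sum on the right is $S_m^wg$ plus an $\mathcal F_{-\infty}$-measurable variable. Moreover, $v\ge2\varsigma\sin(\pi u)\ge2\varsigma/q$ and $\int w^2\ge1$. Theorem 4.1 gives
$$\limsup_m\mathbb P(E_i\cap E_j)\le\frac{4t}{\sqrt{2\pi}\,v}\le\frac{tq}{\varsigma}.$$
Bonferroni's inequality $1\ge qp_m-\sum_{i<j}\mathbb P(E_i\cap E_j)$ now yields $\limsup p_m\le1/q+q^2t/(2\varsigma)$. For $t\le\varsigma$, choose $q=\lceil(\varsigma/t)^{1/3}\rceil$. This proves
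$$\limsup_m\mathbb P\big(|S_m^w\psi|\le t\sqrt m\big)\le3(t/\varsigma)^{1/3},$$
and for $t>\varsigma$ this bound is trivial.

By Lemma B.1(a) and (c), $S_m^w\psi$ equals a fixed linear functional of $S_m^wG$, up to a term bounded in $L^2$. Lemma B.1(b) then gives (1). ∎

*Proof of Theorem 4.1.* We may assume $f=f^\circ$. Averaging the regularity bound over $0\le t\le1/R$ gives $\int_{|\xi|>R}s_f\le cR^{-2b}$. So for a fixed $\beta\in(0,b)$,
$$\|f\|_\beta^2:=\int(1+|\xi|)^{2\beta}s_f(\xi)\,d\xi<\infty .$$

*Step 1: a maximal inequality.* For $\omega>0$ and $j\ge0$, put
$$M_jf(\omega)=\sup_{0<r\le\omega/2}\frac1{2r}\sum_{2^j\le n<2^{j+1}}\int_{n\omega-r}^{n\omega+r}s_f,\qquad Mf=\sum_jM_jf .$$
Fix $a>0$. The substitution $\xi=ny$ shows that, on $[a,\infty)$, $M_jf$ is at most twice the Hardy–Littlewood maximal function of
$$y\mapsto\mathbf 1_{\{y\ge a/2\}}\sum_{2^j\le n<2^{j+1}}s_f(ny).$$
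This function has integral at most $\int_{2^{j-1}a}^\infty s_f\le c_a2^{-2\beta j}\|f\|_\beta^2$. Apply the weak type inequality with thresholds proportional to $2^{-\beta j}\tau$ and sum over $j$. We obtain
$$\operatorname{Leb}\{\omega\ge a:Mf(\omega)>\tau\}\le c_a\|f\|_\beta^2/\tau. \tag{2}$$

*Step 2: the variance.* With the Fejér kernel $F_m(x)=\sin^2(\pi mx)/(m\sin^2\pi x)$,
$$\frac1m\|S_mg\|^2=\frac4h\sum_{n\in\mathbb Z}\int_{|x-n|\le1/2}F_m(x)\sin^2(\pi ux)\,s_f(x/h)\,dx .$$
For $|x|\le1/2$ we have $F_m(x)\le\min\{m,1/(4mx^2)\}$. This majorant is even, decreases in $|x|$, and has integral $2$. Hence the term $n=0$ is $O(1/m)$, and the terms $2^j\le|n|<2^{j+1}$ together contribute at most $(c/h)M_jf(1/h)$.

For a.e. $h$, we have $Mf(1/h)<\infty$ and every $n/h$ with $n\neq0$ is a Lebesgue point of the even function $s_f$. Dominated convergence gives the formula for $v^2$. With the seminorm $[g]=\limsup_m m^{-1/2}\|S_mg\|$, we have also shown
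$$[f-U_{uh}f]^2\le(c/h)\,Mf(1/h). \tag{3}$$

*Step 3: martingale approximation.* The space $\mathcal H_0=\bigcup_{R>0}\big(L^2(\mathcal F_R)\ominus L^2(\mathcal F_{-R})\big)$ is dense in $\mathcal H$. For $\phi\in C_c^\infty(\mathbb R)$, the operator $\int\phi(t)U_t\,dt$ preserves $\mathcal H_0$ and is bounded from $\|\cdot\|$ to $\|\cdot\|_\beta$. Along an approximate identity, the images of $f$ converge to $f$ in $\|\cdot\|_\beta$. So there are $f_i\in\mathcal H_0$ with $\|f-f_i\|_\beta\le2^{-i}$.

By (2) and the Borel–Cantelli lemma, $M(f-f_i)(1/h)\to0$ for a.e. $h$. Fix such an $h$ with $\theta_h$ ergodic. By (3), for every $u$, the functions $g_i=f_i-U_{uh}f_i\in\mathcal H_0$ satisfy $[g-g_i]\to0$.

We now follow Gordin (1969). Let $W=L^2(\mathcal F_h)\ominus L^2(\mathcal F_0)$. Each $g_i$ is a finite sum of elements of the spaces $U_{jh}W$, so it differs from some $d_i\in W$ by a coboundary. On $W$, the seminorm $[\cdot]$ equals the norm. Hence $d_i$ converges to some $d\in W$ with $[g-d]=0$ and $\|d\|=v$. By Lemma B.1(a), $\|S_m^w(g-d)\|=o(\sqrt m)$.

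*Step 4: the limit law.* The martingale differences $\xi_{m,k}=m^{-1/2}w_kU_{kh}d$ satisfy
$$\sum_k\xi_{m,k}^2\to v^2\int w^2\ \text{ in }L^1,\qquad \mathbb E\max_k\xi_{m,k}^2\to0 .$$
These conditions imply asymptotic normality (McLeish, 1974). They and the martingale property persist under conditioning on any events $A_m\in\mathcal F_{-\infty}$ whose probabilities are bounded below.

Apply this to the events on which the conditional distribution function at a fixed point exceeds, or falls below, the normal one by a fixed amount. Their probabilities must tend to zero. Monotonicity makes the convergence uniform. ∎

### A.2 Proof of Theorem 4.3

We use two published results.

**(F1)** (Ben Ovadia, 2018; Sarig, 2013, for surfaces.) There are a countable-state topological Markov shift $(\Sigma,\sigma)$, a Hölder map $p:\Sigma\to M$ with $p\circ\sigma=T\circ p$, and an ergodic lift $\hat\pi$ of $\pi$. The map $p$ preserves the entropy of invariant probability measures and is finite-to-one on periodic points. The tangent space at $p(z)$ splits into stable and unstable subspaces $E^s(z)\oplus E^u(z)$ that depend Hölder continuously on $z$.

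Replace $\Sigma$ by the transitive component carrying $\hat\pi$. Ruelle's inequality and the entropy formula for SRB measures (Ledrappier and Strelcyn, 1982) show that $\hat\pi$ has positive entropy and is an equilibrium measure for the bounded Hölder potential $-\log|\det DT|_{E^u}|$, which has pressure zero. Such measures have the following structure.

**(F2)** (Buzzi and Sarig, 2003; see Ledrappier et al., 2016, Theorems 3.1, 3.3 and 3.5.) Nonempty cylinders have positive measure. Given $(z_i)_{i\ge m}$, the word $z_0\dots z_{m-1}$ has probability $\prod_{i=0}^{m-1}g(\sigma^iz)$. Here $g>0$ depends only on the nonnegative coordinates, and for some $\vartheta<1$ and all $n\ge2$, the oscillation of $\log g$ on cylinders of length $n$ is at most $c_0\vartheta^n$.

Let $\mathcal P$ consist of the projections of the periodic orbits of $\Sigma$. It is infinite because $\Sigma$ is not a single cycle. The last assertion of the theorem follows by summing the identity in Lemma B.1(c) over a periodic orbit.

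For the main assertion, let $f$ be an entry of $\pm G\circ p$ with mean $\bar f>0$ along a periodic sequence $z^*$ of period $l$. The function $f$ is Hölder and $\int f\,d\hat\pi=0$. By Lemma B.1(b), it suffices to prove
$$\limsup_m\hat\pi\big(|S_m^wf|\le t\sqrt m\big)\le ct. \tag{4}$$

*Step 1: two exchangeable words.* Let $a=z_0^*$. Choose $z$ with $z_0=a$, $S_nf(z)=o(n)$, and $z_n=a$ for infinitely many $n$. For such $n$, the words
$$\mathsf A=(z_0\dots z_{n-1})^l\,a,\qquad \mathsf B=(z_0^*\dots z^*_{l-1})^n\,a$$
have length $L+1$, where $L=nl$, and both start and end in $a$. Replacing $\mathsf A$ by $\mathsf B$ in any sequence changes the values of $f$ along its orbit by a total of $nl\bar f-lS_nf(z)+O(l)$. Fix $n$ so large that this is always at least $1$.

Choose a compact interval $I\subset(0,1)$ of positive length on which $w\ge2\varepsilon_0>0$. The changes decay exponentially away from the replaced word, and $w$ is Lipschitz. So for large $m$, every replacement inside $mI$ increases $S_m^wf$ by at least $\varepsilon_0$. At the cost of an error $O(1)$ in $S_m^wf$, we replace the negative coordinates by a fixed past depending only on $z_0$.

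Fix a residue class modulo $L$. Call $j$ in this class a *slot* if $[j,j+L]\subset mI$ and $z_j\dots z_{j+L}\in\{\mathsf A,\mathsf B\}$. By the ergodic theorem, there is $c_1>0$ such that, with probability tending to one, some class has at least $c_1m$ slots. It therefore suffices to prove (4) on this event for each class.

Condition on the set of slots and on all nonnegative coordinates outside their interiors. By (F2), the words in the slots then have a joint law proportional to $\prod_{i<m}g(\sigma^iz)$.

*Step 2: many slots are independent.* We use the coupling of Edwards and Sokal (1988). Let $u_n(z)$ be the infimum of $\log g$ on the cylinder $[z_0\dots z_n]$. Then
$$\log g=u_1+\sum_{n\ge2}\Phi_n,\qquad 0\le\Phi_n:=u_n-u_{n-1}\le c_0\vartheta^n .$$
Given $z$, declare each interval $[i,i+n]$ with $0\le i<m$ and $n\ge2$ *open*, independently, with probability $1-e^{-\Phi_n(\sigma^iz)}$. The joint law of the words and the open intervals is proportional to
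$$\prod_{i<m}e^{u_1(\sigma^iz)}\prod_{[i,i+n]\text{ open}}\big(e^{\Phi_n(\sigma^iz)}-1\big).$$
Call a slot $j$ *free* if no open interval meets $[j,j+L]$. The first product factorizes over the slots, and the second does not involve the free ones. So, given the open intervals and the remaining slots, the free slots are i.i.d. with a fixed nondegenerate law on $\{\mathsf A,\mathsf B\}$.

The open intervals are dominated by an independent family with probabilities $1-e^{-c_0\vartheta^n}$. For that family, each slot is free with probability at least $\exp(-c_0\sum_n(n+L+1)\vartheta^n)>0$. The covariance of two such events is at most the probability that one open interval meets both slots, which decays exponentially with their distance. By Chebyshev's inequality, there are $n_*\ge c_2m$ free slots with probability $1-O(1/m)$, for some $c_2>0$.

*Step 3: a Littlewood–Offord bound* (cf. Erdős, 1945). Start with $\mathsf A$ in all free slots and change them to $\mathsf B$ one at a time, in uniformly random order. At most $2R/\varepsilon_0+1$ of the resulting configurations satisfy $|S_m^wf|\le R$. The configuration after $k$ changes is uniform among those with $k$ copies of $\mathsf B$.

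Under the i.i.d. law, each value of $k$ has probability at most $c/\sqrt{n_*}$. Hence $|S_m^wf|\le R$ has conditional probability at most $c(R+1)/\sqrt{n_*}$. Taking $R=t\sqrt m+O(1)$ proves (4). ∎

### A.3 Proof of Theorem 4.4

We first construct a process of almost fair signs whose pattern counts hardly fluctuate. It defines a Lipschitz map, which we then make $C^1$ by a change of coordinates.

**Proposition A.2.** *For every $\eta\in(0,1/20)$ there is a stationary $\pm1$-valued process $(Z_t)_{t\in\mathbb Z}$, which is a factor of an i.i.d. process, with the following properties.*

*(i) $|\mathbb E[Z_0\mid Z_{-1},Z_{-2},\dots]|\le\eta/2$.*

*(ii) For large $m$, with probability at least $1-m^{-3}$, the following holds for every word of length at most $\lceil2\log_2m\rceil$. The number of its occurrences ending in $[1,m]$ differs from its expectation by at most $2m^{65\eta}$.*

**Proposition A.3.** *Let $T$ be a Lipschitz circle map of degree two that preserves Lebesgue measure and is ergodic. Suppose $|\log(T'/2)|\le\varepsilon_0<1/3$ a.e. Then an absolutely continuous homeomorphism with a.e. positive derivative conjugates $T$ to a $C^1$ map $\widetilde T$ with $|\log(\widetilde T'/2)|\le2\varepsilon_0$.*

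*Proof of Theorem 4.4.* Take $\eta=\gamma/66$ and $\delta=\eta/2$. Let $\mu$ be the law of $\mathbf Z_t=(Z_t,Z_{t-1},\dots)$. By (i), $\mu$ is nonatomic and has full support. Its distribution function $\chi(z)=\mu\{z'\le z\}$ for the lexicographic order is continuous, is injective off a countable set, and sends $\mu$ to Lebesgue measure.

Again by (i), prefixing a symbol $a$ multiplies the measure of every set by a factor between $(1-\delta)/2$ and $(1+\delta)/2$. So the two maps $\chi(z)\mapsto\chi(az)$ are the inverse branches of a Lipschitz circle map $T_0$ with $|\log(T_0'/2)|\le\eta$. This map preserves Lebesgue measure and sends $\chi(\mathbf Z_t)$ to $\chi(\mathbf Z_{t-1})$. Its natural extension is Bernoulli, because factors of Bernoulli shifts are Bernoulli (Ornstein, 1974).

Let $n=\lceil2\log_2m\rceil$. Every set $\{z\le z^*\}$ lies between two disjoint unions of at most $n+1$ cylinders of length at most $n$. Their measures differ by at most $((1+\delta)/2)^n\le1/m$. On the event in (ii), the orbit of $\chi(\mathbf Z_m)$ therefore satisfies
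$$m\Delta_m\le4(n+1)m^{65\eta}+2\le m^\gamma$$
for large $m$.

Let $T$ be the $C^1$ conjugate of $T_0$ from Proposition A.3, and let $\pi$ be the image of Lebesgue measure. Then $\|T'-2\|_\infty\le2(e^{2\eta}-1)\le\gamma$. The conjugacy sends arcs to arcs, so (a) and (b) hold.

The entries of $\Psi\Psi^\top$ and $G$ have bounded variation. Koksma's inequality gives $\|\widehat C-C\|_F+m^{-1}\|S_mG\|_F\le c\Delta_m$. By Lemma B.1(b), $e_m\le c\,m^{\gamma-1}$ for large $m$ outside the exceptional set in (b). This gives rate $2-2\gamma$, and the Borel–Cantelli lemma completes (c). ∎

*Proof of Proposition A.2.* We start from fair signs and modify them in stages. Stage $k$ overwrites rare short blocks. The middle sign of each block is slightly biased so as to reduce the current imbalance of the pattern counts.

*Step 1: construction.* Put $\delta=\eta/2$ and $q=2^{\eta-1}\ge(1+\delta)/2$. For $k\ge1$, let
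$$\ell_k=2^k,\qquad L_k=2^{\ell_k},\qquad\rho_k=L_k^{-\eta},\qquad\lambda_k=3\ell_k+1 .$$
We omit the index $k$ when the stage is clear. Note that $L_{k-1}=L^{1/2}$.

To each time $t$ attach a fair sign $Z_t^0$ and, for each $k\ge1$, a *$k$-mark* with probability $\rho_k$, a *$k$-reset* with probability $1/L_k$, and a uniform variable $V_t^k$. All these are independent. Let $\mathcal F_t$ be generated by the variables attached to times up to $t$.

For a sign sequence $z$, let $\mathcal B_0=\{1\}$. For $r\ge1$, let $\mathcal B_r$ consist of the Haar functions
$$H_t(z)=z_{t-r}\,\mathbf 1\{(z_{t-r+1},\dots,z_{t-1})=v\},\qquad v\in\{\pm1\}^{r-1}.$$
Under fair signs all these functions are orthogonal, with second moments $\nu_r=\min(1,2^{1-r})$. Also, $\sum_{H\in\mathcal B_r}|H_t|=1$. Put $F^H_t(z)=H_t(z)z_t$. A bar over a random variable denotes subtraction of its mean.

Given $Z^{k-1}$, let $A_t\ge0$ be the time since the last $k$-mark. Define $Z^k$ and counters $D^H$, for $H\in\mathcal B_r$ and $r\le\ell$, by two rules.

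1. If $A_t>2\ell$, then $Z_t^k=Z_t^{k-1}$. Otherwise $Z^k_t$ is a new sign drawn using $V_t^k$. Its mean is zero if $A_t\ne\ell$. If $A_t=\ell$, its mean is
$$-\frac{\delta}{\ell+1}\sum_{r\le\ell}\sum_{H\in\mathcal B_r}\operatorname{sgn}(D^H_{t-\lambda})\,H_t(Z^k)\in[-\delta,\delta].$$
2. If $(t-2\lambda,t]$ contains a $k$-reset, then $D_t^H=0$. Otherwise $D_t^H=D_{t-1}^H+F_t^H(Z^k)-c^H$.

Here $\operatorname{sgn}0=0$ and $c^H=\mathbb EF_t^H(\widetilde Z)$, where $\widetilde Z$ is given by rule 1 with all means set to zero.

A reset at time $s$ removes the bias on $[s+\lambda,s+3\lambda)$. It follows that for $t\ge s+\lambda$, the rules determine $Z_t^k$ and $D^H_t$ from $Z^{k-1}$ and the stage-$k$ variables on $[s,t]$. Resets occur arbitrarily far in the past, so the rules define a unique stationary adapted process.

*Step 2: three properties.* Let $H\in\mathcal B_r$ with $r\le\ell$. We omit the superscript $H$.

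First, given $\mathcal F_{t-1}$ and all marks, each $Z_t^j$ has mean in $[-\delta,\delta]$. Hence, for every $j$,
$$\mathbb E\big[|F_t(Z^j)|\ \big|\ \mathcal F_{t-r-1},\text{ marks}\big]\le2q^r. \tag{5}$$

Second, put $\Lambda=\ell^3L^{1/2}$. For large $k$,
$$\big|\mathbb E[\bar F_t(Z^{k-1})\mid\mathcal F_{t-\Lambda}]\big|\le2ke^{-\ell^2}. \tag{6}$$
To see this, place $k-1$ successive intervals of length $\ell^2L^{1/2}$ in $(t-\Lambda,t-\ell)$, each followed by a gap of length $\lambda$. Let $E$ be the event that, for every $j$, the $j$-th interval contains a $j$-reset. Then $\mathbb P(E^c)\le ke^{-\ell^2}$. By the last paragraph of Step 1, both $E$ and $F_t(Z^{k-1})\mathbf 1_E$ are independent of $\mathcal F_{t-\Lambda}$. This proves (6).

Third, put $B_t=\mathbb E[F_t(\widetilde Z)\mid Z^{k-1}]$ and $a_r=\rho(1-\rho)^\ell\nu_r\delta/(\ell+1)$. We claim that
$$F_t(Z^k)=B_t-a_r\operatorname{sgn}(D_{t-\lambda})+\zeta_t, \tag{7}$$
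where $\zeta$ is adapted and
$$|\zeta_t|\le2,\qquad\mathbb E[\zeta_t\mid\mathcal F_{t-\lambda}]=0,\qquad\mathbb E[\zeta_t^2\mid\mathcal F_{t-\lambda}]\le8\lambda\rho q^r .$$
Condition on $\mathcal F_{t-\lambda}$ and $Z^{k-1}$. The stage-$k$ variables on $[t-3\ell,t]$ are independent of this information. There are three cases.

- If $A_t>2\ell$, no biased sign is drawn in $[t-\ell,t]$, so $F_t(Z^k)=F_t(\widetilde Z)$.
- If $A_t\le2\ell$ and $A_t\ne\ell$, both quantities have mean zero.
- If $A_t=\ell$, the preceding $\ell$ signs are independent and fair. By orthogonality, $F_t(Z^k)$ has mean $-\nu_r\delta\operatorname{sgn}(D_{t-\lambda})/(\ell+1)$, while $F_t(\widetilde Z)$ has mean zero.

The last case has probability $\rho(1-\rho)^\ell$. Thus the first two terms in (7) are the conditional mean of $F_t(Z^k)$. The conditional variance is at most the mean square of $F_t(Z^k)-F_t(Z^{k-1})$. This difference vanishes unless $[t-3\ell,t]$ contains a $k$-mark, so (5) gives the stated bound.

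We also need the form of $B_t$. Replacing an endpoint of $[t-r,t]$ by a fair sign makes the mean of $F_t$ zero. Replacing interior signs averages $F_t$ over words $v$. Consequently,
$$B_t=\sum_{H'\in\mathcal B_r}n_{H'}F_t^{H'}(Z^{k-1}),\qquad n_{H'}\ge0,\quad\sum_{H'}n_{H'}\le1, \tag{8}$$
with deterministic coefficients that do not depend on $t$.

*Step 3: the effect of one stage.* Write $\Xi_k\prec b_k$ if, for all $\varepsilon,R>0$,
$$\mathbb P(\Xi_k>L_k^\varepsilon b_k)\le L_k^{-R}$$
for all large $k$, uniformly in $r\le\ell_k$ and $H$. This relation is preserved by sums, products, and maxima of $L^{O(1)}$ variables with uniform bounds. Powers of $\ell$ are $\prec1$, and
$$1/a_r\prec2^rL^\eta,\qquad\rho q^r/a_r\prec2^{\eta r},\qquad q^r/a_r\prec L^{2\eta}. \tag{9}$$
For a real sequence $y$, define its excess over slope $a$ by
$$\operatorname{ex}_a(y)=\max_{I\subset[-L^2,L]}\Big(\Big|\sum_{t\in I}y_t\Big|-a|I|\Big),$$
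where $I$ ranges over integer intervals, including the empty one. The input and output of stage $k$ are measured by
$$P_k(r)=\max_{H\in\mathcal B_r}\operatorname{ex}_{a_r/2}\big(\bar F^H(Z^{k-1})\big),\qquad Q_k(r)=\max_{H\in\mathcal B_r}\ \max_{I\subset[1,L]}\Big|\sum_{t\in I}\bar F_t^H(Z^k)\Big| .$$
We claim that, for deterministic $b_k(r)$,
$$P_k(r)\prec b_k(r)\quad\Longrightarrow\quad Q_k(r)\prec b_k(r)+2^{\eta r}. \tag{10}$$

There is a reset in $[-L^2,0]$ except with probability at most $e^{-L}$. Suppose $D_t>0$ for some $t\in[0,L]$, and let $s\ge-L^2$ be the last earlier time with $D_s\le0$. The increments of $D$ on $(s,t]$ are at most $2$, and the sign in (7) is $+1$ on $(s+\lambda,t]$. Negative values are treated in the same way. Since $c^H=\mathbb EB_t$, (7) and (8) give
$$\max_{0\le t\le L}|D_t|\le2\lambda+P_k(r)+\operatorname{ex}_{a_r/2}(\zeta).$$
The last term is $\prec2^{\eta r}$, by Lemma B.2 with $u=\ell^2$ and by (9).

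The number of resets in $[-2\lambda,L]$ is $\prec1$, and each suspends the counter for $2\lambda$ steps. Between suspensions, the sums of $F_t(Z^k)-c^H$ telescope. So all their sums over intervals in $[1,L]$ are $\prec b_k(r)+2^{\eta r}$. These sums never exceed $2L$, so taking expectations gives the same bound for $L|\mathbb EF_t(Z^k)-c^H|$. This proves (10).

We also have the a priori bound
$$\operatorname{ex}_{a_r/4}\big(\bar F(Z^{k-1})\big)\prec L^{2\eta}\big(1+L^{1/2}q^r\big). \tag{11}$$
Indeed, write $F_t=F_t(Z^{k-1})$ and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$, and decompose
$$\bar F_t=(F_t-\mathbb E_{t-r-1}F_t)+(\mathbb E_{t-r-1}F_t-\mathbb E_{t-\Lambda}F_t)+\mathbb E_{t-\Lambda}\bar F_t .$$
Allow slope $a_r/12$ for each term. By (5), Lemma B.2 applies to the first term with lag $r+1$, $b=2$ and $v=2q^r$. It applies to the second with lag $\Lambda$, $b=4q^r$ and $v=b^2$. By (6), the third has modulus at most $a_r/12$ for large $k$. Together with (9), this gives (11).

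*Step 4: iteration.* For $r\le\ell/2=\ell_{k-1}$, let $Q^*(r)$ be the maximum of the time translates of $Q_{k-1}(r)$ by at most $2L^2$. It obeys every $\prec$ bound that $Q_{k-1}(r)$ does. Cutting intervals into pieces of length at most $L^{1/2}$ gives
$$\Big|\sum_{t\in I}\bar F_t(Z^{k-1})\Big|\le Q^*(r)\big(1+|I|L^{-1/2}\big),\qquad I\subset[-L^2,L]. \tag{12}$$

We first show
$$Q_k(r)\prec L^{8\eta}. \tag{13}$$
Suppose that the sequence satisfies $Q_k(r)\prec L_k^\kappa$, which is true for $\kappa=1$.

- If $r>\ell/2$, then $L^{1/2}q^r\le L^{\eta/2}$, and (11) gives $P_k(r)\prec L^{3\eta}$.
- If $r\le\ell/2$, then $L^{1/2}q^r\ge1$. An interval that contributes positively to $P_k(r)$ satisfies $a_r|I|/4\le\operatorname{ex}_{a_r/4}(\bar F)$. By (9) and (11), its length is $\prec L^{1/2+4\eta}$. Then (12) gives $P_k(r)\prec L^{\kappa/2+4\eta}$.

By (10), we may replace $\kappa$ by $\kappa/2+4\eta$. Finitely many repetitions reach any exponent larger than $8\eta$, which proves (13).

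Next we improve this to
$$Q_k(r)\prec2^{32\eta r}. \tag{14}$$
For $r\ge\ell/4$, this follows from (13). For $r<\ell/4$, (9) and (13) give
$$Q^*(r)L^{-1/2}/a_r\prec L^{5\eta-1/4},$$
and the exponent is negative. By (12), $P_k(r)\le Q^*(r)$ except with probability smaller than any power of $1/L$. So by (10), the bound $Q_k(r)\prec2^{32\eta r}L^\kappa$ implies the same bound with $\kappa/2$. It holds for $\kappa=8\eta$, and repeated halving proves (14).

*Step 5: the limit.* The probabilities $\mathbb P(Z_t^k\ne Z_t^{k-1})\le(2\ell_k+1)\rho_k$ are summable. So $Z_t=\lim_kZ_t^k$ exists almost surely. It is a factor of the i.i.d. variables of Step 1. It is adapted, and $|\mathbb E[Z_t\mid\mathcal F_{t-1}]|\le\delta$, which gives (i).

Given a large $m$, put $n=\lceil2\log_2m\rceil$ and let $k$ be minimal with $\rho_k\le m^{-5}$. Then
$$m\le L_k\le m^{10/\eta},\qquad n\le\ell_k,\qquad\mathbb P(Z_t\ne Z_t^k)\le m^{-5}.$$
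Thus $Z$ and $Z^k$ agree on $[-n,m]$ except with probability $O(m^{-4})$. For $r\le n$, the corresponding expectations of $\sum_{t=1}^mF_t^H$ differ by $o(1)$. By (14), with probability at least $1-m^{-3}$,
$$\Big|\sum_{t=1}^m\bar F^H_t(Z)\Big|\le m^{65\eta}\qquad\text{for all }H\in\mathcal B_r,\ r\le n .$$

Finally, let $J_t$ be the indicator that a given word of length $r$ ends at time $t-1$. By induction on $r$, it is a linear combination of Haar functions of order at most $r$, with coefficients of total modulus at most one. The indicator of this word followed by the sign $a$ is $\frac12J_t+\frac a2J_tZ_t$. If $d_r$ is the largest deviation of a count of words of length $r$, it follows that
$$d_0=0,\qquad d_{r+1}\le\tfrac12(d_r+1)+\tfrac12m^{65\eta}.$$
Hence $d_r\le1+m^{65\eta}$ for $r\le n$, which proves (ii). ∎

*Proof of Proposition A.3.* Put $f=\log T'$ and $f_u=f+u\circ T-u$. We seek a finite measurable $u$ such that $f_u$ is a.e. equal to a continuous function, in the spirit of Kochergin (1976). In addition, we need $e^u$ to be integrable.

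Call $(u,g,\varepsilon)$ *admissible* if $e^u\in L^1$, $g$ is continuous, and $|f_u-g|\le\varepsilon$ a.e.

*Claim.* If $(u,g,\varepsilon)$ is admissible and $\varepsilon'\in(0,1)$, there is an admissible $(u',g',\varepsilon')$ with
$$\|g'-g\|_\infty\le\varepsilon,\qquad\operatorname{Leb}(u'\ne u)\le\varepsilon',\qquad\int e^{u'}\le\int e^u+\varepsilon' .$$

Assume the claim. Start from $(0,\log2,\varepsilon_0)$ and iterate with $\varepsilon_j=2^{-j}\varepsilon_0$. The $u_j$ are a.e. eventually equal to a function $u$, and $e^u\in L^1$ by Fatou's lemma. The $g_j$ converge uniformly to a function $g$ with $|g-\log2|\le2\varepsilon_0$ and $f_u=g$ a.e. Let $\Theta(x)=\int_0^xe^u\big/\int_0^1e^u$. By change of variables, $\Theta\circ T\circ\Theta^{-1}$ has the continuous derivative $e^g\circ\Theta^{-1}$, as required.

To prove the claim, let $\mathcal L_\phi\psi(x)=\sum_{Ty=x}e^{-\phi(y)}\psi(y)$. Invariance of Lebesgue measure gives $\mathcal L_f\mathbf 1=\mathbf 1$ a.e. Change of variables gives
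$$\int(\mathcal L_\phi^n\mathbf 1)\,e^u=\int e^{S_n(f_u-\phi)}e^u. \tag{15}$$

*Step 1: choice of $g'$.* Put $\tau=g+\varepsilon\ge f_u$. By (15), $\inf\mathcal L_\tau^n\mathbf 1\le1$. Since $\tau$ is continuous and the inverse branches contract, $\sup\mathcal L_\tau^n\mathbf 1\le e^{o(n)}$.

Fix a fully invariant set of full measure on which $\mathcal L_f\mathbf 1=\mathbf 1$ and $|f_u-g|\le\varepsilon$. By Lusin's theorem, it contains a compact set $\Gamma$ with $2\varepsilon\operatorname{Leb}(\Gamma^c)\le\varepsilon'^2/2$ on which $f_u$ is continuous and $|u|$ is bounded, say by $R$. Let $\phi=f_u$ on $\Gamma$ and $\phi=\tau$ elsewhere. Then $\phi$ is lower semicontinuous, and $\phi\ge f_u$ on the invariant set.

Split each backward path in the sum $\mathcal L_\phi^n\mathbf 1(x)$ at its first and last visits to $\Gamma$, if there are any. The outer parts carry the weights of $\tau$, up to one factor $e^{2\varepsilon}$. The middle part has weight at most $e^{2R}$ times its weight for $f$. Therefore
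$$\sup\mathcal L_\phi^n\mathbf 1\le(n^2+1)e^{2R+2\varepsilon}\max_{0\le i\le n}\big(\sup\mathcal L_\tau^i\mathbf 1\big)^2\le e^{o(n)} .$$
Choose $n_0$ with $\sup\mathcal L_\phi^{n_0}\mathbf 1<e^{n_0\varepsilon'/2}$, and continuous functions $\phi_i\uparrow\phi$ with $|\phi_i-g|\le\varepsilon$. By compactness, the same inequality holds for $\phi_i$ when $i$ is large. Hence
$$\sup\mathcal L_{\phi_i}^n\mathbf 1\le c\,e^{n\varepsilon'/2} \tag{16}$$
for all $n$, with $c$ independent of large $i$. We will take $g'=\phi_i$.

*Step 2: correction from above.* Put $r=f_u-\phi_i$ and $v=\sup_{n\ge0}S_n(r-\varepsilon')$. Then
$$\int(e^v-1)e^u\le\sum_{n\ge1}\int\big(e^{S_n(r-\varepsilon')}-1\big)^+e^u .$$
By (15) and (16), the $n$-th term is at most $ce^{-n\varepsilon'/2}$. It tends to zero as $i\to\infty$, because $r$ is bounded and $r^+\to0$ a.e. The maximal ergodic inequality also gives $\operatorname{Leb}(v>0)\le\|r^+\|_{L^1}/\varepsilon'\to0$.

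Fix $i$ so large that $\int(e^v-1)e^u\le\varepsilon'$ and $\operatorname{Leb}(v>0)\le\varepsilon'/2$. Since $v=(r-\varepsilon'+v\circ T)^+$,
$$r_1:=r+v\circ T-v=\min(\varepsilon',\,r+v\circ T).$$
Thus $r_1\le\varepsilon'$. Since $r\ge0$ on $\Gamma$ and $|r|\le2\varepsilon$, we also have $\|r_1^-\|_{L^1}\le\|r^-\|_{L^1}\le\varepsilon'^2/2$.

*Step 3: correction from below.* Put $\tilde v=\sup_{n\ge0}S_n(-r_1-\varepsilon')$. By the ergodic theorem it is finite a.e., and the maximal inequality gives $\operatorname{Leb}(\tilde v>0)\le\varepsilon'/2$. As in Step 2,
$$-r_1+\tilde v\circ T-\tilde v=\min(\varepsilon',\,-r_1+\tilde v\circ T)\in[-\varepsilon',\varepsilon'].$$
So $u'=u+v-\tilde v$ satisfies $|f_{u'}-g'|\le\varepsilon'$. It differs from $u$ on a set of measure at most $\varepsilon'$, and $e^{u'}\le e^{u+v}$. This proves the claim. ∎

## B Auxiliary results

**Lemma B.1.** *In the setting of Section 2, the following hold.*

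*(a) $\|S_m^wf\|_{L^p}\le c_w\max_{n\le m}\|S_nf\|_{L^p}$ for $p\ge1$. In particular, $\widehat C\to C$ in $L^1$.*

*(b) $\widehat C(\widehat K_m-K_{\mathbb V})=m^{-1}S_m^wG$. Consequently,*
$$\mathbb P(e_m\le t/\sqrt m)\le\mathbb P\big(\|S_m^wG\|_F\le2\|C\|_F\,t\sqrt m\big)+o(1).$$

*(c) If $\mathbf 1,\psi\in\mathbb V$, there are $a,b\in\mathbb R^N$ and $\phi\in\mathbb V$ with*
$$a^\top Gb=\psi(X_0)-\int\psi\,d\pi+\phi(X_1)-\phi(X_0).$$

*Proof.* Part (a) follows from summation by parts and the mean ergodic theorem. Part (b) follows from (a) and the normal equations $\widehat C\widehat K_m=\widehat C_+$.

For (c), note that $P_{\mathbb V}K$ preserves the space $\mathbb V_0$ of centered elements of $\mathbb V$. If $P_{\mathbb V}K\phi=\phi$ with $\phi\in\mathbb V_0$, then
$$\mathbb E(\phi(X_1)-\phi(X_0))^2=2\|\phi\|^2-2\langle K\phi,\phi\rangle=0,$$
so $\phi=0$ by ergodicity. We can therefore solve $\phi-P_{\mathbb V}K\phi=\psi-\int\psi\,d\pi$ in $\mathbb V_0$. Write $\mathbf 1=a^\top\Psi$ and $\phi=\Psi^\top b$. Then $a^\top Gb=\phi(X_1)-(P_{\mathbb V}K\phi)(X_0)$, which is the claim. ∎

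**Lemma B.2.** *Let $(\zeta_t)$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, for some integer lag $\lambda\ge1$,*
$$|\zeta_t|\le b,\qquad\mathbb E[\zeta_t\mid\mathcal F_{t-\lambda}]=0,\qquad\mathbb E[\zeta_t^2\mid\mathcal F_{t-\lambda}]\le v .$$
*Then for every finite interval $I$ and all $a,u>0$,*
$$\mathbb P\Big(\Big|\sum_{t\in I}\zeta_t\Big|>a|I|+u\lambda(b+v/a)\Big)\le2\lambda e^{-u}.$$

*Proof.* Put $s=(b+v/a)^{-1}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\pm s\zeta_t}\mid\mathcal F_{t-\lambda}]\le e^{s^2v}\le e^{sa}.$$
By iterated conditioning and Markov's inequality, the sum of $\pm\zeta_t-a$ over one residue class modulo $\lambda$ in $I$ exceeds $u/s$ with probability at most $e^{-u}$. A union bound over the classes and both signs completes the proof. ∎
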